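\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\la}{\leftarrow}
\newcommand{\snot}{\mathit{not}\;}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\PAS}{\mathit{PAS}}
\newcommand{\QAS}{\mathit{QAS}}
\newcommand{\PP}{\mathcal P}
\newcommand{\EXP}{\mathrm{EXPTIME}}

\title{Warranted Coalitions: A Characterization of Preferred Answer Sets and the Cost of Selecting Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
\v{S}efr\'anek and \v{S}imko asked for a semantics of prioritized logic programs that accepts warranted derivations, rejects the derivations they attack, and selects an answer set whenever there is one. These requirements leave cycles of attacks undecided. We study all semantics of this kind for finite propositional programs.

If warrant is extended from unattacked derivations to sets of derivations that jointly return every attack, and if programs without common atoms are evaluated independently, then exactly one semantics remains. It is given by the optimal strategies of a zero-sum game in which attacks between rules are counted. It selects an answer set of every coherent program, and it is cumulative with respect to constraints.

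Reasoning under this semantics is $\Delta^p_2$-complete. No cumulative semantics that accepts unattacked derivations and rejects their targets is easier.

Counting is essential for this bound. Suppose that a cumulative semantics sees only which derivation attacks which, accepts the derivations that return all attacks, and rejects those they attack without reply. We prove that every such semantics is EXPTIME-hard, and we construct one that is in EXPTIME.
\end{abstract}

\section{Introduction}

A preference relation on the rules of a logic program is meant to help in choosing among its answer sets. Under the {\em prescriptive} semantics \cite{be,dst,class} it may instead eliminate all of them. \v{S}efr\'anek and \v{S}imko \cite{ss} take it as a principle that this should never happen.

Their approach is {\em descriptive}. A rule attacks a less preferred rule if its head occurs under default negation in that rule. Attacks pass from rules to the sets of rules that generate answer sets, which we call {\em derivations}. An unattacked derivation is {\em warranted}, and a derivation attacked by a warranted one is {\em blocked}.

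The difficulty is that attacks between derivations form cycles, although the preference relation does not. If every attack blocks, nothing may be left. If only unattacked derivations block, one cycle switches off the preferences even in unrelated parts of the program. In \cite{ss} the problem is treated by six rules for propagating attacks. The authors find the outcome too liberal, ask whether their rules are sufficient and necessary, and take the satisfaction of principles as the test. \v{S}imko's later descriptive semantics \cite{simko} give up the guarantee of a preferred answer set.

We address two questions about the whole approach:
\begin{itemize}
\item Can principles of warranting and blocking {\em determine} the preferred answer sets, also in the presence of cycles?
\item What is the least computational cost of {\em any} semantics that follows such principles?
\end{itemize}

We use two familiar requirements on nonmonotonic reasoning, cf.\ \cite{dix,klm}. {\em Modularity} says that programs without common atoms do not influence each other. {\em Cumulativity} says that adding constraints satisfied by all preferred answer sets changes nothing. We also distinguish three forms of the warranting and blocking principles. They treat as warranted, respectively, an unattacked derivation, a derivation that returns every attack, and a set of derivations that does so jointly. The first form comes from \cite{ss}, with one side condition of the blocking principle omitted. The other two are introduced here.

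Our results, all for finite propositional programs, are the following.
\begin{enumerate}
\item Exactly one modular semantics, $\PAS$, satisfies the principles in their third form. It is cumulative and selects an answer set of every coherent program (Theorems \ref{sat} and \ref{unique}). It has no proper refinement that is cumulative, accepts unattacked derivations and depends only on the numbers of attacks between derivations (Theorem \ref{refine}).
\item With an NP oracle, the preferences can be compiled in polynomial time into integer weights on rules, so that $\PAS$ selects the answer sets with a derivation of least weight. Reasoning is thus in $\Delta^p_2$. Every cumulative semantics satisfying even the first form of the principles is $\Delta^p_2$-hard (Theorems \ref{weights} and \ref{delta}).
\item Call a semantics {\em qualitative} if it depends only on the attack relation between derivations, and not on how many rules are involved. Every qualitative cumulative semantics satisfying the second form of the principles is EXPTIME-hard. There is one in EXPTIME, $\QAS$, which is also modular and selects an answer set of every coherent program (Theorems \ref{sat} and \ref{exp}).
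\end{enumerate}
So the same list of principles can be met in $\Delta^p_2$ by counting attacks, and provably requires exponential time without counting.

The selection method is taken from social choice theory. The union of the supports of the optimal strategies of a symmetric zero-sum game is known there as the {\em essential set} \cite{dl}, or the {\em bipartisan set} in the case of tournaments \cite{lll}. Its invariance under the removal of unchosen alternatives is known, and it is the reason for cumulativity here. Earlier characterizations \cite{laslier,bbss,brandt} assume a form of that invariance, whereas ours rests on products of independent problems. A counterpart of Theorem \ref{refine} for the bipartisan set is due to Brandl and Brandt, as reported in \cite{brandt}; see also \cite{bbss}.

Matt and Toni \cite{mt} use a different zero-sum game with counted attacks to measure the strength of arguments. Solving a large game in the space of its marginals is the method used for popular mixed matchings \cite{kmn}. Succinctly given zero-sum games are known to be EXPTIME-complete \cite{fks}, but our lower bounds cover all semantics satisfying the principles, whether or not they are defined by a game.

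\section{Preliminaries}

An {\em objective literal} is an atom or its explicit negation. A {\em rule} $r$ has the form
\[
L \la L_1,\dots,L_j,\snot L_{j+1},\dots,\snot L_k
\]
with objective literals $L,L_1,\dots,L_k$. We write $\head(r)=L$, $\body^+(r)=\{L_1,\dots,L_j\}$ and $\body^-(r)=\{L_{j+1},\dots,L_k\}$. A {\em program} is a finite set of rules. For a set of rules $R$, let $\mathit{Cn}(R)$ be the least set of objective literals closed under the rules $\head(r)\la\body^+(r)$ with $r\in R$.

A consistent set $S$ of objective literals is an {\em answer set} of $P$ iff
\[
S=\mathit{Cn}(\{r\in P\mid \body^-(r)\cap S=\emptyset\}).
\]
No answer set properly contains another. A program is {\em coherent} iff it has an answer set.

A {\em prioritized program} is a pair $\PP=(P,\prec)$, where $\prec$ is a strict partial order on $P$. If $q\prec r$, then $r$ is the more preferred rule. The set of answer sets of $P$ is denoted by $\AS(\PP)$. A {\em semantics} $\Sigma$ assigns to each $\PP$ a set $\Sigma(\PP)\subseteq\AS(\PP)$ of {\em preferred} answer sets.

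We need two operations. If $\PP_1$ and $\PP_2$ have no atom in common, then $\PP_1\oplus\PP_2$ is $(P_1\cup P_2,\,{\prec_1}\cup{\prec_2})$. Its answer sets are the unions $S_1\cup S_2$ with $S_i\in\AS(\PP_i)$.

A set $C$ of {\em constraints} for $\PP$ consists of rules $f\la B,\snot f$, where $f$ is a new atom and each $B$ is a body over the atoms of $P$. We put $\PP+C=(P\cup C,\prec)$. Its answer sets are those of $\PP$ that satisfy none of the bodies $B$. For $X\subseteq\AS(\PP)$, the {\em restriction} $\PP|X$ is obtained by adding $f\la S,\snot f$ for each answer set $S\notin X$. Thus $\AS(\PP|X)=X$.

As usual, $\Delta^p_2$ is polynomial time with an NP oracle. Hardness refers to polynomial-time many-one reductions.

\section{Derivations and Attacks}

An answer set may be generated in several ways. As in \cite{ss}, one good way will be enough to make it preferred.

\begin{definition}[Derivation]
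A rule $r\in P$ is {\em generating} for an answer set $S$ iff $\body^+(r)\subseteq S$ and $\body^-(r)\cap S=\emptyset$. A {\em derivation} of $S$ is a minimal set $R$ of generating rules for $S$ with $\mathit{Cn}(R)=S$. A derivation of $\PP$ is a derivation of one of its answer sets. $\Box$
\end{definition}

Every answer set has a derivation, and a derivation $R$ determines its answer set, namely $\head(R)=\{\head(r)\mid r\in R\}$. Whether a set of rules is a derivation can be decided in polynomial time.

\begin{definition}[Attack]
A pair of rules $(r,q)$ is a {\em basic attack} iff $q\prec r$ and $\head(r)\in\body^-(q)$. For derivations $R$ and $Q$, let $n(R,Q)$ be the number of basic attacks in $R\times Q$.

We say that $R$ {\em attacks} $Q$ iff $n(R,Q)>0$, and that $R$ {\em defeats} $Q$ iff $R$ attacks $Q$ and $Q$ does not attack $R$. The {\em margin} and the {\em qualitative margin} are
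\begin{align*}
m(R,Q)&=n(R,Q)-n(Q,R),\\
\hat m(R,Q)&=\min\{1,n(R,Q)\}-\min\{1,n(Q,R)\}.\quad\Box
\end{align*}
\end{definition}

The attack relation is the one defined on sets of generating rules in \cite{ss}. Derivations of the same answer set never attack each other. In particular, no derivation attacks itself.

Adding constraints removes the derivations of the eliminated answer sets. It leaves the other derivations, and the numbers $n(R,Q)$ between them, unchanged. The derivations of $\PP_1\oplus\PP_2$ are the unions of a derivation of $\PP_1$ and a derivation of $\PP_2$. Writing them as pairs, we have
\begin{equation}\label{add}
n((R_1,R_2),(Q_1,Q_2))=n(R_1,Q_1)+n(R_2,Q_2).
\end{equation}

\begin{example}\label{run}
The following program will be our running example.
\[
\begin{array}{l@{\qquad}l}
r_1 & c\la\snot a,\snot b,\snot d\\
r_2 & a\la\snot b,\snot c,\snot d\\
r_3 & b\la\snot a,\snot d,\snot e\\
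r_4 & e\la c,\snot b\\
r_5 & d\la\snot a,\snot b,\snot c
\end{array}
\]
Let $r_4\prec r_3\prec r_2\prec r_1$ and $r_5\prec r_1$. The answer sets are $\{a\}$, $\{b\}$, $\{c,e\}$ and $\{d\}$. Their derivations are $R_a=\{r_2\}$, $R_b=\{r_3\}$, $R_c=\{r_1,r_4\}$ and $R_d=\{r_5\}$.

Here $R_a$ attacks $R_b$, $R_b$ attacks $R_c$, and $R_c$ attacks both $R_a$ and $R_d$. Each of these attacks consists of one basic attack, and there are no others. No derivation is unattacked. Still, $R_d$ is in a worse position than the rest, since it attacks nothing. $\Box$
\end{example}

A derivation need not be unattacked in order to hold its ground. It may return the attacks, alone or with allies. The next definition is a numerical relative of Dung's admissibility \cite{dung}. For a set $Z$ of derivations we write $m(Z,Q)=\sum_{R\in Z}m(R,Q)$.

\begin{definition}[Defence]
A derivation $R$ is {\em defended} iff $m(R,Q)\ge0$ for every derivation $Q$. A non-empty set $Z$ of derivations is {\em admissible} iff
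\begin{itemize}
\item $m(R,R')=0$ for all $R,R'\in Z$, and
\item $m(Z,Q)\ge0$ for every derivation $Q$. $\Box$
\end{itemize}
\end{definition}

An unattacked derivation is defended, and $R$ is defended iff $\{R\}$ is admissible. Admissible sets need not exist. In Example \ref{run}, such a set could contain at most one of $R_a,R_b,R_c$, and it would then have a negative margin against the attacker of that member. The set $\{R_d\}$ has a negative margin against $R_c$.

Our lower bounds require programs with prescribed attacks.

\begin{lemma}\label{real}
Let $V,A_1,B_1,\dots,A_t,B_t\subseteq\{0,1\}^k$ be given by Boolean circuits, with $A_e\cap B_e=\emptyset$ for all $e$. One can construct in polynomial time a prioritized program without explicit negation such that:
\begin{enumerate}
\item its answer sets are distinct sets $S_v$, $v\in V$, and $S_v$ can be computed from $v$ in polynomial time;
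\item each $S_v$ has exactly one derivation $R_v$;
\item $n(R_u,R_v)=|\{e\mid u\in A_e,\ v\in B_e\}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the rules $x_i\la\snot\bar x_i$ and $\bar x_i\la\snot x_i$ for $i\le k$. We may assume that the circuits consist of conjunctions and negations. For each gate $g$ add $g\la h,h'$ or $g\la\snot h$, according to its type and its inputs. Let $o,a_e,b_e$ be the output gates for $V,A_e,B_e$. Add the constraint $f\la\snot o,\snot f$ and the rules
\[
r_e:\ y_e\la a_e \qquad\qquad q_e:\ z_e\la b_e,\snot y_e .
\]
The only preferences are $q_e\prec r_e$ for $e\le t$.

The first $2k$ rules choose a vector $v$. Apart from the constraint, the other rules are acyclic and determine all remaining atoms from $v$. The constraint retains exactly the vectors in $V$. Each atom is the head of only one rule, so the set $R_v$ of all generating rules is the only derivation of $S_v$.

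We have $r_e\in R_v$ iff $v\in A_e$. Since $A_e$ and $B_e$ are disjoint, $q_e\in R_v$ iff $v\in B_e$. The basic attacks are exactly the pairs $(r_e,q_e)$. \qed
\end{proof}

In particular, every non-empty finite digraph without loops is the attack relation of a program in which derivations are unique and $n(R,Q)\le1$ for all $R,Q$. It suffices to take one pair of singletons $A_e,B_e$ for each arc.

\section{Preferred answer sets}

In Example \ref{run}, the derivations $R_a,R_b,R_c$ together return every attack, and they attack $R_d$ without reply. In general the members of such an alliance have to be weighted.

Let $g$ be one of the functions $m$ and $\hat m$. Both satisfy $g(R,Q)=-g(Q,R)$.

\begin{definition}[Warranted and blocked derivations]
A {\em coalition} is a probability distribution $p$ on the derivations of $\PP$. Put $g(p,Q)=\sum_R p(R)\,g(R,Q)$. The coalition is {\em $g$-warranted} iff $g(p,Q)\ge0$ for every derivation $Q$.

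A derivation $Q$ is {\em $g$-warranted} iff $p(Q)>0$ for some $g$-warranted coalition $p$. It is {\em $g$-blocked} iff $g(p,Q)>0$ for some $g$-warranted coalition $p$.

A $g$-warranted coalition $p$ is {\em decisive} iff every derivation $Q$ satisfies $p(Q)>0$ or $g(p,Q)>0$. $\Box$
\end{definition}

The $g$-warranted coalitions are the optimal strategies of the symmetric zero-sum game with payoff $g$. We use Tucker's theorem \cite{tucker}: for each real skew-symmetric matrix $M$ there is a vector $x\ge0$ such that $Mx\ge0$ and every coordinate of $x+Mx$ is positive. The following consequence is standard, cf.\ \cite{dl}.

\begin{lemma}\label{dich}
Every coherent $\PP$ has a decisive coalition with rational values. For every decisive $p$ and every derivation $Q$,
\[
Q\text{ is $g$-warranted}\iff p(Q)>0\iff Q\text{ is not $g$-blocked}.
\]
\end{lemma}

\begin{proof}
Apply Tucker's theorem to $M_{QR}=g(R,Q)$. After scaling, the system $x\ge0$, $Mx\ge0$, $x+Mx\ge\mathbf 1$ has a solution. Its coefficients are integers, so it has a rational solution. This solution is non-zero, and normalizing it gives a decisive coalition.

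Let $p_1,p_2$ be $g$-warranted coalitions. By skew-symmetry,
\[
\sum_Q p_2(Q)\,g(p_1,Q)=-\sum_Q p_1(Q)\,g(p_2,Q).
\]
All summands are non-negative, so all of them vanish. Hence no derivation is both $g$-warranted and $g$-blocked. For a decisive $p$, the derivations in its support are $g$-warranted and all others are $g$-blocked. \qed
\end{proof}

\begin{definition}[Preferred answer sets]
$\PAS(\PP)$ is the set of answer sets with an $m$-warranted derivation. $\QAS(\PP)$ is the set of answer sets with an $\hat m$-warranted derivation. $\Box$
\end{definition}

The two semantics agree if $n(R,Q)\le1$ throughout, but not in general. If there are just two derivations, with $n(R,Q)=2$ and $n(Q,R)=1$, then $\PAS$ selects only $\head(R)$, while $\QAS$ selects both answer sets.

\begin{example}
In the running example, the uniform distribution on $R_a,R_b,R_c$ is decisive. Its margin is $0$ against each of these derivations and $1/3$ against $R_d$. Both semantics reject $\{d\}$ and select the other three answer sets.

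The program used in \cite{ss} to show that the semantics proposed there is too liberal is
\[
a\la\qquad\quad b\la\snot a\qquad\quad c\la\snot b\qquad\quad b\la\snot c .
\]
When the third rule is preferred to the fourth, the derivation of $\{a,c\}$ is unattacked and attacks that of $\{a,b\}$. Both our semantics select only $\{a,c\}$, the outcome asked for there. $\Box$
\end{example}

\section{Principles}

We keep the numbering of \cite{be,ss}. Each principle is a condition on a semantics $\Sigma$, required for all prioritized programs $\PP$ and all their answer sets $S$.

\medskip\noindent
{\bf Principle I.} If each derivation of $S$ is attacked by an unattacked derivation, then $S\notin\Sigma(\PP)$.

\smallskip\noindent
{\bf Principle III.} If $\PP$ is coherent, then $\Sigma(\PP)\ne\emptyset$.

\smallskip\noindent
{\bf Principle IV.} If $S$ has an unattacked derivation, then $S\in\Sigma(\PP)$.

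\medskip
Principle I of \cite{ss} has a further hypothesis: a set generating $S$ differs by one less preferred rule from a set generating another answer set. The argument given there for that principle does not use this hypothesis, and we omit it. Our Principle I is therefore stronger, and our lower bounds refer to this version.

Next we allow a derivation to return attacks. A related idea appears in the rules Q1 and Q4 of \cite{ss}, where a counterattack stops the propagation of an attack.

\medskip\noindent
{\bf Principle I$'$.} If each derivation of $S$ is defeated by a defended derivation, then $S\notin\Sigma(\PP)$.

\smallskip\noindent
{\bf Principle IV$'$.} If $S$ has a defended derivation, then $S\in\Sigma(\PP)$.

\medskip
Finally, the defence may be joint.

\medskip\noindent
{\bf Principle I$''$.} If for each derivation $Q$ of $S$ there is an admissible set $Z$ with $m(Z,Q)>0$, then $S\notin\Sigma(\PP)$.

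\smallskip\noindent
{\bf Principle IV$''$.} If a derivation of $S$ belongs to an admissible set, then $S\in\Sigma(\PP)$.

\medskip
Clearly I$''$ implies I$'$, which implies I, and likewise for IV. None of these six principles says anything about the running example. The next two relate different programs.

\medskip\noindent
{\bf Principle V} (modularity). If $\PP_1$ and $\PP_2$ have no atom in common, then
\[
\Sigma(\PP_1\oplus\PP_2)=\{S_1\cup S_2\mid S_1\in\Sigma(\PP_1),\ S_2\in\Sigma(\PP_2)\}.
\]

\noindent
{\bf Principle VI} (cumulativity). If $C$ is a set of constraints for $\PP$ and $\Sigma(\PP)\subseteq\AS(\PP+C)$, then $\Sigma(\PP+C)=\Sigma(\PP)$.

\medskip
Principle VI allows a conclusion that holds in all preferred answer sets to be recorded as a constraint. It is not stated for facts, because the answer set semantics itself is not cumulative with respect to facts.

We also have to say what information a semantics uses.

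\begin{definition}
Consider bijections $h$ from the derivations of a prioritized program $\PP$ to those of a prioritized program $\PP'$ such that $\head(R)=\head(Q)$ iff $\head(hR)=\head(hQ)$. A semantics $\Sigma$ {\em respects} $h$ iff, for all $R$, $\head(R)\in\Sigma(\PP)$ is equivalent to $\head(hR)\in\Sigma(\PP')$.

$\Sigma$ is {\em attack-based} iff it respects all such bijections that preserve the numbers $n(R,Q)$. It is {\em qualitative} iff it respects all such bijections that are isomorphisms of the attack relations. $\Box$
\end{definition}

By construction, $\PAS$ is attack-based and $\QAS$ is qualitative.

The two original principles of Brewka and Eiter \cite{be} are not on our list. The first rejects $S_2$ if the generating rules of answer sets $S_1,S_2$ are $R\cup\{d_1\}$ and $R\cup\{d_2\}$, with $d_1,d_2\notin R$ and $d_2\prec d_1$. The second, Principle II, keeps $S$ preferred when a rule $r$ with $\body^+(r)\not\subseteq S$ is added and the order on the old rules is retained. In \cite{ss} the first is modified and the second is dropped; see \cite{simko} for another argument against the second. For us, both decisions are forced.

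\begin{proposition}
No semantics satisfies Principles I, II and III. No semantics satisfies Principles I, III and VI together with the original first principle of Brewka and Eiter.
\end{proposition}

\begin{proof}
Take the rules $b\la\snot a$, $a\la\snot b$ and $f\la b,\snot f,\snot g$, with the first preferred to the second. The only answer set is $\{a\}$, so it is preferred by III. By II it stays preferred when $g\la b$ is added. But then $\{b,g\}$ is an answer set. Its derivation is unattacked and attacks the only derivation of $\{a\}$, contrary to I.

For the second claim, let $\PP$ be the running example restricted to $\{a\}$, $\{b\}$ and $\{c,e\}$. The original first principle rejects $\{b\}$, since $r_3\prec r_2$. By VI, removing $\{b\}$ does not change the selection. After this removal $R_c$ is unattacked, so I rejects $\{a\}$. By III, $\Sigma(\PP)=\{\{c,e\}\}$. By VI, removing $\{a\}$ from $\PP$ does not change the selection either. But then $R_b$ is unattacked, and I rejects $\{c,e\}$. \qed
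\end{proof}

\section{Discussion}

We now show that the principles can be satisfied, and that in their joint form they leave no freedom.

\begin{theorem}\label{sat}
$\PAS$ satisfies Principles I$''$, III, IV$''$, V and VI. $\QAS$ satisfies Principles I$'$, III, IV$'$, V and VI.
\end{theorem}

\begin{proof}
All claims are trivial for incoherent programs. For coherent programs, III follows from Lemma \ref{dich}.

{\bf Warranting and blocking.} The uniform distribution on an admissible set is an $m$-warranted coalition. With Lemma \ref{dich}, this gives I$''$ and IV$''$ for $\PAS$. A defended derivation $R$ attacks each of its attackers, so the distribution concentrated on $R$ is $\hat m$-warranted. If $R$ defeats $Q$, then $\hat m(R,Q)=1$. This gives I$'$ and IV$'$ for $\QAS$.

{\bf Cumulativity.} The support of a decisive coalition $p$ consists of derivations of preferred answer sets. If the constraints retain these answer sets, then $p$ is still decisive. By Lemma \ref{dich}, the selection is unchanged.

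{\bf Modularity.} Let $p_i$ be decisive for $\PP_i$, and let $p$ be the product distribution. By Lemma \ref{dich} it suffices to show that $p$ is decisive for $\PP_1\oplus\PP_2$. For $m$ this follows from (\ref{add}), which gives
\[
m(p,(Q_1,Q_2))=m(p_1,Q_1)+m(p_2,Q_2).
\]

For $\hat m$, fix $(Q_1,Q_2)$ and put
\[
\alpha_i=p_i(\{R\mid R\text{ does not attack }Q_i\}),\qquad
\beta_i=p_i(\{R\mid Q_i\text{ does not attack }R\}).
\]
Then $\beta_i-\alpha_i=\hat m(p_i,Q_i)\ge0$. Moreover, $\beta_i>0$. Indeed, if $p_i(Q_i)>0$, then $\beta_i\ge p_i(Q_i)$ because $Q_i$ does not attack itself. Otherwise $\beta_i>\alpha_i$ because $p_i$ is decisive.

By (\ref{add}), one pair fails to attack another iff it fails to do so in both coordinates. Therefore
\[
\hat m(p,(Q_1,Q_2))=\beta_1\beta_2-\alpha_1\alpha_2\ge0 .
\]
Suppose that $p(Q_1,Q_2)=0$, say $p_1(Q_1)=0$. Then $\beta_1\beta_2>\alpha_1\beta_2\ge\alpha_1\alpha_2$. So $p$ is decisive. \qed
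\end{proof}

The principles do not mention weighted coalitions, and admissible sets may not exist. However, a sum of sufficiently many copies of a coherent program always has an admissible set.

\begin{example}
In the sum of two copies of the running example, let
\[
Z=\{(R_a,R_a),\ (R_b,R_c),\ (R_c,R_b)\}.
\]
Between any two members, an attack in one copy is returned in the other. In each copy, the members run through $R_a,R_b,R_c$. Hence $Z$ is admissible, and it has a positive margin against each pair containing $R_d$. Principles I$''$ and IV$''$ apply to the sum, and modularity carries their verdict back to the original program. $\Box$
\end{example}

\begin{theorem}\label{unique}
Let $\Sigma$ satisfy Principle V.
\begin{enumerate}
\item If $\Sigma$ satisfies IV$''$, then $\PAS(\PP)\subseteq\Sigma(\PP)$ for all $\PP$.
\item If $\Sigma$ satisfies I$''$ and III, then $\Sigma(\PP)\subseteq\PAS(\PP)$ for all $\PP$.
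\end{enumerate}
Consequently, $\PAS$ is the only semantics satisfying Principles I$''$, IV$''$ and V.
\end{theorem}

\begin{proof}
Let $\PP$ be coherent, and let $p$ be a rational decisive coalition for $m$. Choose a list $R_1,\dots,R_k$ in which each derivation $R$ occurs $k\,p(R)$ times. If $p$ is concentrated on one derivation, take $k=1$.

For each permutation $\pi$ of $\{1,\dots,k\}$ take a copy $\PP_\pi$ of $\PP$. The copies have pairwise disjoint sets of atoms, and $\PP_{\mathrm{id}}$ is $\PP$ itself. Let $\PP^*$ be their sum. We identify its derivations with tuples $Q=(Q_\pi)_\pi$ of derivations of $\PP$. Define
\[
Z_i=(R_{\pi(i)})_\pi,\qquad Z=\{Z_1,\dots,Z_k\}.
\]
The $Z_i$ are pairwise distinct. For if $k>1$, the list has two different entries, and for $i\ne j$ some permutation sends $i$ and $j$ to their positions.

By (\ref{add}), $m(Z_i,Z_j)=\sum_\pi m(R_{\pi(i)},R_{\pi(j)})$. Exchanging the values $\pi(i)$ and $\pi(j)$ permutes the summands and changes their signs. Hence $m(Z_i,Z_j)=0$. For every derivation $Q$ of $\PP^*$,
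\begin{equation}\label{power}
m(Z,Q)=\sum_\pi\sum_{i=1}^k m(R_{\pi(i)},Q_\pi)=k\sum_\pi m(p,Q_\pi),
\end{equation}
and each term of the last sum is non-negative. Thus $Z$ is admissible.

Assume IV$''$. Then each $\head(Z_i)$ is preferred in $\PP^*$. By V, its part in $\PP_{\mathrm{id}}$, which is $\head(R_i)$, belongs to $\Sigma(\PP)$. By Lemma \ref{dich}, these parts make up $\PAS(\PP)$. This proves the first claim.

Assume I$''$ and III, and suppose that $S\in\Sigma(\PP)\setminus\PAS(\PP)$. By III, each of the other copies has a preferred answer set. By V, their union with $S$ is a preferred answer set $S^*$ of $\PP^*$. If $Q$ is a derivation of $S^*$, then $Q_{\mathrm{id}}$ is a derivation of $S$. So $p(Q_{\mathrm{id}})=0$ and $m(p,Q_{\mathrm{id}})>0$. By (\ref{power}), $m(Z,Q)>0$. This holds for every derivation of $S^*$, contrary to I$''$.

Finally, the inclusion in the first claim implies III. Hence I$''$, IV$''$ and V give both inclusions. Theorem \ref{sat} shows that $\PAS$ satisfies them. \qed
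\end{proof}

In particular, the existence of a preferred answer set and cumulativity are consequences of I$''$, IV$''$ and V.

One might still hope for a more selective semantics after giving up joint defence and modularity. The next theorem excludes this under much weaker assumptions.

\begin{theorem}\label{refine}
Let $\Gamma$ be $\PAS$ or $\QAS$. Let $\Sigma$ be an attack-based semantics satisfying Principles IV and VI. If $\Sigma(\PP)\subseteq\Gamma(\PP)$ for all $\PP$, then $\Sigma=\Gamma$.
\end{theorem}

\begin{proof}
Suppose that $S\in\Gamma(\PP)\setminus\Sigma(\PP)$. We add an answer set whose derivation is attacked only by the derivations of $S$. Let $u,z,t,w$ be new atoms. Add $u$ to the positive body of every rule of $\PP$, keeping the order, and add the rules
\[
u\la\snot z,\qquad z\la\snot u,\qquad t\la u,S,\qquad w\la z,\snot t .
\]
The only new preference is that of the third rule over the fourth. Call the result $\PP'$.

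Each answer set $T\ne S$ of $\PP$ gives the answer set $T\cup\{u\}$ of $\PP'$, and $S$ gives $S'=S\cup\{u,t\}$. Their derivations correspond bijectively to those of $\PP$, with the same numbers of attacks. The only further answer set is $\{z,w\}$. Its unique derivation $N$ attacks nothing and is attacked exactly by the derivations of $S'$.

A decisive coalition of $\PP$ remains warranted in $\PP'$. Its support contains a derivation of $S'$, so it blocks $N$. Thus $\{z,w\}$ is not in $\Gamma(\PP')$, and hence not in $X=\Sigma(\PP')$.

By VI, removing $\{z,w\}$ from $\PP'$ leaves the selection $X$ unchanged. The resulting program has the same structure of attacks as $\PP$. Since $\Sigma$ is attack-based, $S'\notin X$.

Now restrict $\PP'$ to $X\cup\{\{z,w\}\}$. By VI, the selection is again $X$. But $N$ is unattacked in this restriction, so $\{z,w\}$ is preferred by IV. This is a contradiction. \qed
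\end{proof}

\section{Complexity}

The {\em reasoning problems} of a semantics are to decide, given $\PP$, whether a given answer set is preferred, whether a given literal belongs to some preferred answer set, and whether it belongs to all of them.

The game defining $\PAS$ may have exponentially many pure strategies. Its payoff, however, is a sum over pairs of rules, and this makes it manageable. Given weights on rules, the weight of a derivation is the sum of the weights of its rules.

\begin{theorem}\label{weights}
For a coherent $\PP=(P,\prec)$, one can compute in polynomial time with an NP oracle integer weights on $P$, written in binary, with the following property: every derivation has non-negative weight, and the $m$-warranted derivations are exactly those of weight $0$. The reasoning problems of $\PAS$ are in $\Delta^p_2$.
\end{theorem}

\begin{proof}
We use the following facts from \cite[Lemma 6.2.4, Theorem 6.4.9 and Section 6.5]{gls}. Let a polytope in $\mathbb R^N$ be definable by rational inequalities, each of encoding length at most a given $\varphi$. Then exact linear optimization and exact separation reduce to each other in time polynomial in $N$, $\varphi$ and the input. With a separation oracle, a rational point in the relative interior of the polytope, if it is non-empty, can be found in time polynomial in $N$ and $\varphi$. For a polytope with vertices in $\{0,1\}^N$, one can take $\varphi$ polynomial in $N$.

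Identify derivations with their characteristic vectors in $\{0,1\}^P$, and let $H$ be their convex hull. Let $K_{rq}$ be $1$ if $(r,q)$ is a basic attack, $-1$ if $(q,r)$ is one, and $0$ otherwise. Then $m(R,Q)=R^{\top}KQ$. If a coalition $p$ has mean vector $x=\sum_R p(R)R$, then $m(p,Q)=x^{\top}KQ$. Hence the mean vectors of the $m$-warranted coalitions form the non-empty polytope
\[
O=\{x\in H\mid x^{\top}KQ\ge0\text{ for every derivation }Q\}.
\]
It is defined by inequalities of polynomial encoding length.

Derivations are recognizable in polynomial time. With an NP oracle we can therefore find a derivation that optimizes a given rational linear function, by binary search for the value followed by a search for the bits. This solves optimization, and hence separation, for $H$.

To separate a point $x$ from $O$, first separate it from $H$. If $x\in H$, find a derivation $Q$ minimizing $x^{\top}KQ$. If the minimum is non-negative, then $x\in O$. Otherwise $Q$ gives a violated inequality. So we can compute a rational point $x_*$ in the relative interior of $O$.

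Take as weights the entries of $x_*^{\top}K$, multiplied by a positive common denominator. For each derivation $Q$, the function $x\mapsto x^{\top}KQ$ is linear and non-negative on $O$. It therefore vanishes at $x_*$ iff it vanishes on all of $O$, that is, iff $Q$ is not $m$-blocked. By Lemma \ref{dich}, the weights are as required.

Coherence can be tested by one oracle call. Once the weights are known, each reasoning problem needs one more call, which asks for a suitable derivation of weight $0$. \qed
\end{proof}

For the lower bounds we need programs on which all the semantics in question agree. Suppose that the defeat relation of $\PP$ is acyclic. By induction along a topological order, there is exactly one set of derivations that contains a derivation $Q$ iff none of its members defeats $Q$. It is called the {\em kernel}.

\begin{lemma}\label{kernel}
Let each answer set of $\PP$ have exactly one derivation, and let the defeat relation be acyclic. Let $\Sigma$ satisfy Principle VI, and assume one of the following:
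\begin{enumerate}
\item no two derivations of $\PP$ attack each other, and $\Sigma$ satisfies I and IV;
\item $\Sigma$ is qualitative and satisfies I$'$ and IV$'$.
\end{enumerate}
Then $\Sigma(\PP)$ consists of the answer sets whose derivations are in the kernel.
\end{lemma}

\begin{proof}
Identify answer sets with their derivations. We first show:
\begin{quote}
$(*)$ If $R\in Y\subseteq\AS(\PP)$ and no member of $Y$ defeats $R$, then $\Sigma(\PP|Y)$ contains $R$ and contains no derivation defeated by $R$.
\end{quote}
In the first case, attack and defeat coincide, so $(*)$ follows from IV and I. In the second case, Lemma \ref{real} gives a program with unique derivations, with an attack relation isomorphic to that of $\PP|Y$, and with all numbers $n(\cdot,\cdot)$ at most $1$. In that program an undefeated derivation is defended, so IV$'$ and I$'$ apply to the image of $R$. Since $\Sigma$ is qualitative, their conclusions transfer to $\PP|Y$.

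Let $X=\Sigma(\PP)$. By VI, $\Sigma(\PP|X)=X$. Suppose that some member of $X$ defeats another. Among the members that do so, take the first in a topological order. It is undefeated in $X$, so by $(*)$ some member of $X$ is missing from $\Sigma(\PP|X)$. This is impossible. Hence no member of $X$ is defeated by a member of $X$.

Let $Q\notin X$. By VI, $Q\notin\Sigma(\PP|(X\cup\{Q\}))$. By $(*)$, some member of $X$ defeats $Q$. Thus $X$ is the kernel. \qed
\end{proof}

The auxiliary programs in this proof may be exponentially large. This does not matter, since the reductions below do not construct them.

Both reductions use Lemma \ref{real} and ask whether a particular answer set $S_v$ is preferred. This also settles the other two reasoning problems. We can add a gate that is true only on input $v$, together with its negation, and ask about the corresponding atoms. Both $\Delta^p_2$ and EXPTIME are closed under complement.

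\begin{theorem}\label{delta}
For every semantics satisfying Principles I, IV and VI, the reasoning problems are $\Delta^p_2$-hard. For $\PAS$ they are $\Delta^p_2$-complete.
\end{theorem}

\begin{proof}
It is $\Delta^p_2$-hard to decide the last bit of the lexicographically greatest model of a propositional formula $\psi$ \cite{krentel}. We may assume that $\psi$ is satisfiable, by admitting the all-zero assignment as a model. Let $\psi$ have $k$ variables, and let $\sigma^*$ be its greatest model.

For $i\le k$, put $Y_i=\{(i,\sigma)\mid\sigma\models\psi,\ \sigma_i=1\}$. Let $V$ consist of the members of these sets and of further elements $\bot_1,\dots,\bot_k$, all encoded as bit strings. Apply Lemma \ref{real} with the following $2k$ pairs $(A_e,B_e)$, for $i\le k$:
\begin{align*}
&\bigl(\,Y_i,\ \ \{\bot_i\}\cup\{(j,\sigma)\in V\mid j>i,\ \sigma_i=0\}\,\bigr),\\
&\bigl(\,\{\bot_i\},\ \ \{(j,\sigma)\in V\mid j>i,\ \sigma_i=1\}\,\bigr).
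\end{align*}
All attacks go forward in the order $Y_1,\bot_1,Y_2,\bot_2,\dots$. So the first case of Lemma \ref{kernel} applies. Let $W\subseteq V$ be the kernel. We prove by induction on $j$ that
\[
Y_j\cap W\ne\emptyset\iff\sigma^*_j=1,\qquad\quad \bot_j\in W\iff\sigma^*_j=0 .
\]

By the induction hypothesis, $(j,\sigma)\in Y_j$ is attacked from $W$ iff $\sigma_i\ne\sigma^*_i$ for some $i<j$. Hence $Y_j$ meets $W$ iff some model agrees with $\sigma^*$ before position $j$ and has $1$ at position $j$. This is equivalent to $\sigma^*_j=1$. The attackers of $\bot_j$ are exactly the members of $Y_j$, which gives the second equivalence.

So the answer set corresponding to $\bot_k$ is preferred iff $\sigma^*_k=0$. The claim about $\PAS$ follows from Theorems \ref{sat} and \ref{weights}. \qed
\end{proof}

An acyclic attack relation has only short paths, since a basic attack used twice on a path would close a cycle. An acyclic {\em defeat} relation can have exponentially long paths. To obtain them, we let almost all pairs of derivations attack each other, and we encode a computation in the attacks that are missing.

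\begin{theorem}\label{exp}
For every qualitative semantics satisfying Principles I$'$, IV$'$ and VI, the reasoning problems are EXPTIME-hard. This holds already for programs without explicit negation in which each answer set has one derivation. For $\QAS$ the reasoning problems are EXPTIME-complete.
\end{theorem}

\begin{proof}
Let $L\in\EXP$. We start with the usual succinct circuit for a computation table \cite[Chapters 8 and 20]{papa}. Fix a deterministic one-tape machine deciding $L$ in exponential time, which leaves its answer in the first tape cell, and fix an input length $\ell$.

Each cell of the table is computed from at most three cells of the previous row by a circuit of constant size. We build these circuits from NOR gates with at most two inputs, so that a gate is true iff none of its inputs is true. A gate without inputs supplies the constant true, and one more gate supplies false. The first row consists of constants.

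Name a gate by the tuple consisting of the input word $x\in\{0,1\}^\ell$, the time, the tape position and its index in the circuit of its cell. Encode the names as strings in $V=\{0,1\}^k$, with $k$ polynomial in $\ell$, so that the inputs of a gate precede it lexicographically. Unused strings are gates without inputs. In time polynomial in $\ell$ we obtain circuits for two functions $f_1,f_2:V\to V$, with $f_j(u)\le u$, such that the set of inputs of $u$ is
\[
I(u)=\{f_1(u),f_2(u)\}\setminus\{u\}.
\]
For each $x\in\{0,1\}^\ell$ there is a gate $v_x$, computable in polynomial time, that is true iff $x\in L$.

Put $f_0(u)=u$. For each tuple $e=(i_0,i_1,i_2,c_0,c_1,c_2)$ with $1\le i_j\le k$ and $c_j\in\{0,1\}$, define
\begin{align*}
A_e&=\{u\mid \text{bit $i_j$ of $f_j(u)$ is $c_j$, for each }j=0,1,2\},\\
B_e&=\{v\mid \text{bit $i_j$ of $v$ is not $c_j$, for each }j=0,1,2\}.
\end{align*}
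The conditions for $j=0$ make $A_e$ and $B_e$ disjoint. There are $8k^3$ tuples, so Lemma \ref{real} gives a program $\PP_\ell$ in polynomial time.

There is an $e$ with $u\in A_e$ and $v\in B_e$ iff $v$ differs in some bit from each of $f_0(u)$, $f_1(u)$ and $f_2(u)$. Hence
\[
R_u\text{ attacks }R_v\iff v\notin I(u)\cup\{u\}.
\]
If $R_v$ defeats $R_u$, then $v\ne u$ and $R_u$ does not attack $R_v$, so $v\in I(u)$. Conversely, let $v\in I(u)$. Then $R_u$ does not attack $R_v$. Since $v<u$, we have $u\notin I(v)\cup\{v\}$, so $R_v$ attacks $R_u$. Thus
\[
R_v\text{ defeats }R_u\iff v\in I(u).
\]
The defeat relation is acyclic, and its kernel corresponds to the set of true gates. By the second case of Lemma \ref{kernel}, $S_{v_x}$ is preferred iff $x\in L$.

By Theorem \ref{sat}, this applies to $\QAS$. For the upper bound, list the at most $2^{|P|}$ derivations and solve the linear system from the proof of Lemma \ref{dich}. This takes exponential time and yields all of $\QAS(\PP)$. \qed
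\end{proof}

By the time hierarchy theorem, none of these semantics can be evaluated in polynomial time. Preprocessing is unlikely to help either. A {\em weighted translation} of $\PP$ under $\Sigma$ is a program with integer weights on its rules whose derivations of least weight generate, up to auxiliary atoms, exactly the members of $\Sigma(\PP)$. By Theorem \ref{weights}, $\PAS$ has weighted translations of polynomial size.

\begin{corollary}
Unless $\EXP\subseteq\mathrm{NP/poly}$, no qualitative semantics satisfying I$'$, IV$'$ and VI has weighted translations of polynomial size, regardless of the time allowed for computing them.
\end{corollary}

\begin{proof}
The program $\PP_\ell$ in the preceding proof depends only on $L$ and $\ell$. Take its translation and the least weight of a derivation as advice. Then $x\in L$ iff the translation has a derivation of that weight which generates $S_{v_x}$, up to auxiliary atoms. This is an NP condition. \qed
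\end{proof}

\section{Conclusions}

The approach of \v{S}efr\'anek and \v{S}imko can be completed. Once derivations may defend themselves jointly, warranting, blocking and modularity determine the preferred answer sets of every finite prioritized program. Each derivation is then either warranted or blocked, and every coherent program has a preferred answer set.

The cost has also been determined. Among the semantics satisfying Principles I$'$, III, IV$'$, V and VI, the least possible complexity of reasoning is $\Delta^p_2$. Among the qualitative ones it is EXPTIME. Counting has a drawback, since adding a redundant variant of a rule may change the selection made by $\PAS$. Theorem \ref{exp} shows what it costs to avoid this by looking only at the attack relation between derivations.

The exponential lower bound uses the treatment of returned attacks in I$'$ and IV$'$. We do not know whether a qualitative semantics satisfying only I, III, IV, V and VI can lie in the polynomial hierarchy. Nor do we have a characterization of $\QAS$ comparable to Theorem \ref{unique}.

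\end{document}
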